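\documentclass{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\Exp}[1]{{\rm E}\left[#1\right]}
\newcommand{\sqn}[1]{{\left\|#1\right\|^2}}
\newcommand{\abr}[1]{\left\langle#1\right\rangle}
\newcommand{\algname}[1]{{\sf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\textbf{The Limits of Similarity\\ for Set-Valued Monotone Inclusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
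We study when similarity between set-valued monotone operators yields linear convergence. Our main result is that similarity alone yields no speedup. Even if $n$ strongly monotone operators are equal up to additive constants, every randomized algorithm that makes $T$ calls to their resolvents and least-norm values has a worst-case mean squared error of order $n/T^2$, in high dimension. This rate is attained without any similarity. Analogous bounds hold for smooth functions if only resolvents are used, and for unconstrained problems if the algorithm is deterministic. Conversely, an interior point of the domain and random query points together restore linear convergence, under a weak form of similarity that allows constraints and jumps.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cX$ be a Euclidean space of dimension $d$, and let $A_1,\ldots,A_n$, with $n\geq 2$, be $\mu$-strongly monotone operators on $\cX$, possibly set-valued. We study the problem
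\begin{equation}\label{eq:problem}
\text{Find}~~x^\star\in\cX~~\text{such that}~~0\in \frac1n\sum_{i=1}^n A_i(x^\star),
\end{equation}
when each $A_i$ is a black box that returns its resolvent or one of its values. We ask whether \eqref{eq:problem} becomes easier when the operators are similar to each other.

\subsection{Motivation}

For smooth problems, the role of similarity is well understood. If the differences between the operators are $\delta$-Lipschitz continuous, then $\delta$ replaces the Lipschitz constant of the operators in the complexity \citep{sha14,arj15,kov22,kha23,lin23,zho24}. Since that Lipschitz constant disappears from the bounds, one expects that continuity is not needed at all.

\citet{sad24} took up this idea. They defined \emph{expected similarity} for set-valued operators and proved that their algorithm \algname{L-SVRP} has complexity $\cO((n+\delta^2/\mu^2)\log(1/\epsilon))$ under this assumption. Their work leaves two questions open.

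The first concerns the operators. Expected similarity is required for \emph{every} selection of values. It can therefore fail for identical operators, as soon as they contain a constraint or an $\ell_1$ norm (Section~\ref{sec:sim}). Is there a notion of similarity that covers such operators and still gives linear convergence?

The second concerns the algorithms. \algname{L-SVRP} needs values of the operators, in addition to their resolvents. Douglas--Rachford splitting \citep{lio79}, progressive hedging \citep{roc91} and \algname{Point-SAGA} \citep{def16} need resolvents only. For \algname{Point-SAGA}, both \citet{sad24} and \citet{ric24} resort to a stronger assumption. Can any method based on resolvents alone exploit expected similarity?

We answer both questions.
\begin{itemize}
\item \textbf{Similarity alone does not help} (Theorem~\ref{th:main}). Operators that differ only by constants are as hard as arbitrary ones, for all randomized algorithms. So no notion of similarity that holds with $\delta=0$ for such operators can give a dimension-free linear rate.
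\item \textbf{Resolvents alone cannot exploit expected similarity} (Theorem~\ref{th:smooth}), even for Lipschitz-continuous operators with $\delta=0$, if no bound on their size is known.
\item \textbf{Removing the constraints is not enough} for deterministic algorithms, nor for the usual stochastic ones (Theorem~\ref{th:det}).
\item \textbf{An interior point and random query points are enough} (Theorem~\ref{th:pos}). With both, we obtain the complexity $\cO((n+\sqrt n\,\delta/\mu)\log(1/\epsilon))$, assuming similarity for just \emph{one} selection of values. If local bounds on the operators are known, the method uses resolvents only.
\end{itemize}
All proofs are in the Appendix.

\section{Definitions and Basic Properties}

\subsection{Monotone Operators}

An operator $B:\cX\to2^{\cX}$ is \emph{$\mu$-strongly monotone} if $\abr{a-a',x-x'}\geq\mu\sqn{x-x'}$ whenever $a\in B(x)$ and $a'\in B(x')$. The case $\mu=0$ defines \emph{monotone} operators, and such an operator is \emph{maximal} if it has no proper monotone extension. We write $P_C$ for the projection onto a closed convex set $C$, and $N_C$ for its normal cone.

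We use the following properties of a maximally monotone $B$ \citep[Chapter 12]{roc98}. The closure of its domain is convex, and the relative interior of this closure is contained in the domain. In the interior of its domain, $B$ is locally bounded, and it is single-valued outside a set of Lebesgue measure zero \citep{zar73}.

\begin{assumption}[strong monotonicity]\label{as:mon}
Every $A_i$ is maximally monotone and $\mu$-strongly monotone, with $\mu>0$, and \eqref{eq:problem} has a solution $x^\star$.
\end{assumption}
The solution is then unique. We call $(a_i^\star)_{i=1}^n$ a \emph{dual solution} if $a_i^\star\in A_i(x^\star)$ and $\sum_i a_i^\star=0$. The minimum of $\frac1n\sum_i\sqn{a_i^\star}$ over the dual solutions is denoted by $\sigma_\star^2$.

\subsection{The Resolvent and the Oracle}

The \emph{resolvent} $J_{\gamma B}\eqdef(I+\gamma B)^{-1}$ of a maximally monotone $B$ is defined everywhere and nonexpansive, for every $\gamma>0$. As $\gamma\to0$, the point $J_{\gamma B}(z)$ tends to the projection of $z$ onto the closure of the domain. Moreover, $(z-J_{\gamma B}(z))/\gamma$ tends to the least-norm element of $B(z)$ if this set is nonempty, and is unbounded otherwise \citep[Chapter 23]{bau17}.

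We distinguish two kinds of oracle calls.
\begin{itemize}
\item A \emph{resolvent call} $(i,z,\gamma)$, with $\gamma>0$, returns $J_{\gamma A_i}(z)$.
\item A \emph{full call} $(i,z)$ returns the whole curve $\gamma\in(0,\infty)\mapsto J_{\gamma A_i}(z)$. In particular, it provides the projection onto the closure of the domain and the least-norm element of $A_i(z)$.
\end{itemize}
An \emph{algorithm} chooses each call, and finally an output $\hat x$, as a measurable function of the previous answers and of a random seed. Its memory and computations are not limited. It may know $\mu$, $\|x^\star\|$ and a bound $\sigma\geq\sigma_\star$.

\subsection{Weak Similarity Between Operators}\label{sec:sim}

\begin{assumption}[weak similarity]\label{as:weak}
The $A_i$ have the same domain $C$, and there is $\delta\geq0$ with the following property. For every $x\in C$, there exist $a_i\in A_i(x)$, $i=1,\ldots,n$, and a dual solution such that
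\begin{equation}\label{eq:sim}
\frac1n\sum_{i=1}^n\Big\|a_i-\frac1n\sum_{j=1}^na_j-a_i^\star\Big\|^2\leq\delta^2\sqn{x-x^\star}.
\end{equation}
\end{assumption}

Expected similarity \citep[Assumption 2]{sad24} asks for a dual solution satisfying \eqref{eq:sim} for \emph{every} choice of the $a_i$. The two notions agree for single-valued operators, but not in general. For instance, let $A_1=A_2=I+N_C$, with $C$ the unit ball. Then $a_1^\star=a_2^\star=0$, while $a_1-a_2$ can be arbitrarily large on the boundary of $C$. Or let $A_1=A_2:x\in\R\mapsto x-\frac12+\partial|\cdot|(x)$. At $x=x^\star=0$, the choice $a_1=\frac12$, $a_2=-\frac32$ would require $a_1^\star=1\notin A_1(0)$. In both examples, expected similarity fails for every $\delta$.

By contrast, Assumption~\ref{as:weak} holds whenever $A_i=F_i+G$, where $G$ is set-valued and the maps $F_i-\frac1n\sum_jF_j$ are $\delta$-Lipschitz continuous. In particular, it holds with $\delta=0$ if the $A_i$ differ by constants.

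\section{Point-SAGA without Similarity}

We first record what can be achieved with no similarity. The table of \algname{Point-SAGA} may be initialized arbitrarily here.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $x^0\in\cX$, table $(a_i^0)_{i=1}^n\in\cX^n$, stepsize $\gamma>0$, number of iterations $N$
\FOR{$k=0,\ldots,N-1$}
\STATE Draw $i$ uniformly in $\{1,\ldots,n\}$ and set $h^k\eqdef a_i^k-\frac1n\sum_ja_j^k$
\STATE $x^{k+1}\eqdef J_{\gamma A_i}(x^k+\gamma h^k)$
\STATE $a_i^{k+1}\eqdef h^k+(x^k-x^{k+1})/\gamma$, and $a_j^{k+1}\eqdef a_j^k$ for $j\neq i$
\ENDFOR
\STATE \textbf{Output:} $\bar x\eqdef\frac1N\sum_{k=1}^Nx^k$
\end{algorithmic}
\caption{\algname{Point-SAGA} with averaging}\label{alg:saga}
\end{algorithm}

\begin{theorem}\label{th:saga}
Let Assumption~\ref{as:mon} hold. For every dual solution, the output of Algorithm~\ref{alg:saga} satisfies
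\begin{equation}\label{eq:saga}
\Exp{\sqn{\bar x-x^\star}}\leq\frac{1}{2\gamma\mu N}\Big(\sqn{x^0-x^\star}+\gamma^2\sum_{i=1}^n\sqn{a_i^0-a_i^\star}\Big).
\end{equation}
Given positive bounds $R\geq\|x^0-x^\star\|$ and $\sigma\geq\sigma_\star$, and $0<\epsilon<R^2$, a restarted version reaches $\Exp{\sqn{\hat x-x^\star}}\leq\epsilon$ with at most
\begin{equation*}
\frac{8\sqrt n\,\sigma}{\mu\sqrt\epsilon}+\Big\lceil\log_2\frac{R}{\sqrt\epsilon}\Big\rceil
\end{equation*}
resolvent calls.
\end{theorem}

Up to the additive logarithm, the error after $T$ calls is thus $\cO(n\sigma^2/(\mu^2T^2))$. We use this result as a benchmark and claim no novelty for it. Its Lyapunov function is essentially that of \citet{def16}, and rates of this kind are known in convex optimization \citep{woo16,cha18}.

\section{A Lower Bound for Operators That Differ by Constants}

We now consider operators of the form
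\begin{equation}\label{eq:inst}
A_i(x)=\mu(x-b_i)+N_C(x).
\end{equation}
Problem~\eqref{eq:problem} then consists of projecting the mean of the vectors $b_i$ onto $C$. The underlying functions have the same Hessian and the same constraint, and Assumption~\ref{as:weak} holds with $\delta=0$. The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $T\geq n\geq2$ and $\mu,\sigma>0$. There is a dimension $d=\cO(T^4\log T)$ with the following property. For every randomized algorithm that makes $T$ full calls, there exist a closed convex cone $C\subset\R^d$ with nonempty interior and vectors $b_1,\ldots,b_n$ such that the operators \eqref{eq:inst} satisfy $\sigma_\star\leq\sigma$ and
\begin{equation}\label{eq:lower}
\Exp{\sqn{\hat x-x^\star}}\geq10^{-7}\,\frac{n\sigma^2}{\mu^2T^2}.
\end{equation}
\end{theorem}

By Theorem~\ref{th:saga}, this bound is tight in $n$, $\sigma$, $\mu$ and $T$. Hence, the most similar set-valued operators are as hard as unrelated ones. The situation is entirely different for single-valued operators. If those differ by constants, $n$ evaluations at one point reveal the constants, and one resolvent with a large stepsize then solves the problem to any accuracy.

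\citet{woo16} proved a lower bound of order $\sqrt{n/\epsilon}$ for nonsmooth strongly convex sums with a proximal oracle. Their components have kinks in different places, so they are not similar. The lower bounds known under similarity \citep{arj15,lin23,zho24} are compatible with linear convergence, and their dependence on $\epsilon$ disappears at $\delta=0$.

We borrow three devices from this literature: a chain whose links are shared among the components \citep{arj15}, a random assignment of the links \citep{arj17}, and a random rotation \citep{woo16,car20}. Two further ideas are needed. First, every operator contains the entire chain, since $C$ is common to all of them. The vectors $b_i$ alone must therefore stop each resolvent at the right place. Second, random queries are usually neutralized by a dead zone, which ignores small components in the unexplored directions. This fails here, because the projection onto a cone reacts to arbitrarily small perturbations. We build a cone in which a random perturbation produces its own threshold, at its own scale (Lemma~\ref{lem:cone}).

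The black-box access matters. If $A_i=F_i+G$ and the maps $F_i$ can be evaluated separately from $G$, as in \citet{ala22} and \citet{zho26}, then \eqref{eq:inst} is trivial. Theorem~\ref{th:main} shows that such a decomposition cannot be recovered efficiently from the operators themselves.

\section{Lower Bounds without Constraints}

The next result concerns methods that use resolvents only, in the setting of \citet{sad24}. The operators are single-valued and differ by constants, so expected similarity holds for every $\delta>0$.

We say that an algorithm based on resolvent calls is \emph{continuous} if, for each seed, its indices are fixed and its points, stepsizes and output depend continuously on the previous answers. We say that it is \emph{inexact} if it chooses a positive tolerance at each call, adaptively and as small as it wishes, and the oracle may answer with any point within this tolerance of the resolvent.

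\begin{theorem}\label{th:smooth}
Let $T\geq n\geq 2$ and $\mu,\sigma>0$, and consider an algorithm that makes $T$ resolvent calls.
\begin{enumerate}
\item[(i)] Suppose that it is continuous or inexact, and possibly randomized. Then \eqref{eq:lower} holds, in the same dimension, for some operators with $\sigma_\star\leq\sigma$ that differ by constants and are gradients of smooth $\mu$-strongly convex functions.
\item[(ii)] Suppose that it is deterministic, $n=2$ and $d\geq5T+1$. Then there are Lipschitz-continuous $\mu$-strongly monotone operators that differ by a constant, with $\sigma_\star\leq\sigma$, for which exact answers lead to $\sqn{\hat x-x^\star}\geq\sigma^2/(512\mu^2T^2)$.
\end{enumerate}
\end{theorem}

Part (i) covers Douglas--Rachford splitting, progressive hedging, and \algname{Point-SAGA} with a table that starts at zero or is filled by resolvents. It allows any prescribed schedule of stepsizes, momentum and restarts. So none of these methods has a linear rate that depends only on $n$ and $\delta/\mu$. The Lipschitz constant of the hard instance depends on the algorithm, which is unavoidable in view of Theorem~\ref{th:pos} below.

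We now return to full calls, for operators that are defined everywhere but have jumps. A \emph{span algorithm} starts at $0$ and chooses its query points and its output in the linear span of the previous answers. Its indices and coefficients may be random.

\begin{theorem}\label{th:det}
Let $n=2$, $T\geq1$, $d\geq3T+1$ and $\mu,\sigma>0$. Consider a deterministic algorithm or a span algorithm that makes $T$ full calls. There exist a Lipschitz-continuous, piecewise linear, convex function $g:\R^d\to\R$ and vectors $b_1,b_2$ such that the operators $A_i(x)=\mu(x-b_i)+\partial g(x)$ satisfy $\sigma_\star\leq\sigma$ and
\begin{equation*}
\sqn{\hat x-x^\star}\geq\frac{\sigma^2}{32\mu^2T^2}.
\end{equation*}
\end{theorem}

All algorithms of \citet{sad24} are span algorithms when they start at $0$ and select least-norm values. Their linear rates therefore do not extend to Assumption~\ref{as:weak}, even without constraints.

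\section{Point-SAGA with Random Probes (Point-SAGA-RP)}

In Theorem~\ref{th:main}, the algorithm can query random points but knows no interior point of the domain. In Theorem~\ref{th:det}, the opposite is true. We now show that the two resources together give linear convergence.

At a random interior point, all operators are almost surely single-valued. Their values must then be the good selection promised by Assumption~\ref{as:weak}. Our algorithm uses these values, or approximations of them, to reset the table of \algname{Point-SAGA}.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Input:} center $w^0$ and radius $r>0$ of a closed ball in the interior of $C$
\STATE $\gamma\eqdef1/(\sqrt n\,\delta)$, \ $N\eqdef\lceil12\sqrt n\,\delta/\mu\rceil$
\FOR{$s=0,1,\ldots$}
\STATE $\rho_s\eqdef2^{-s/2}r$, \ $\lambda_s\eqdef\rho_s/(\|w^0-w^s\|+r)$
\STATE Draw $z$ uniformly in the closed ball $\cB_s$ with center $w^s+\lambda_s(w^0-w^s)$ and radius $\lambda_sr$
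\STATE For every $i$, take any $g_i\in A_i(z)$ (Option I), or $g_i\eqdef(z-J_{\gamma_sA_i}(z))/\gamma_s$ (Option II)
\STATE Let $w^{s+1}$ be the output of Algorithm~\ref{alg:saga} with input $z$, $\big(g_i-\frac1n\sum_jg_j\big)_{i=1}^n$, $\gamma$, $N$
\ENDFOR
\end{algorithmic}
\caption{Point-SAGA with Random Probes (\algname{Point-SAGA-RP})}\label{alg:rp}
\end{algorithm}

\begin{theorem}\label{th:pos}
Let Assumptions~\ref{as:mon} and \ref{as:weak} hold, with $\delta>0$. In Option II, let $G_s>0$ bound the norms of all values of the $A_i$ on $\cB_s$, and let $0<\gamma_s\leq\delta^2\rho_s^2\lambda_sr/(dG_s^3)$. Then, with either option and for every $s\geq0$,
\begin{equation}\label{eq:pos}
\Exp{\sqn{w^s-x^\star}}\leq2^{-s}\left(\sqn{w^0-x^\star}+2r^2\right).
\end{equation}
Moreover, $w^s\to x^\star$ almost surely.
\end{theorem}

An outer iteration makes $n+N$ calls. So the complexity of \algname{Point-SAGA-RP} is
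\begin{equation*}
\cO\left(\Big(n+\frac{\sqrt n\,\delta}{\mu}\Big)\log\frac{\sqn{w^0-x^\star}+2r^2}{\epsilon}\right).
\end{equation*}
It does not depend on $d$ or $G_s$, and it does not deteriorate as $r\to0$. The solution may lie on the boundary of $C$ or at a jump of the operators. Option II uses resolvents only, and Theorem~\ref{th:smooth} shows that such a method needs some additional information, like $G_s$.

Since $2\sqrt n\,\delta/\mu\leq n+\delta^2/\mu^2$, this complexity is never worse in order than that of \algname{L-SVRP}, and it is better when $\delta/\mu\gg\sqrt n$. The same order was obtained for Lipschitz-continuous operators that are similar at all pairs of points, and is optimal for the class of distributed methods considered in that setting \citep{bez23,zho24}. The idea of sampling to reach a point of differentiability comes from gradient sampling \citep{bur05}. Together, Theorems~\ref{th:det} and \ref{th:pos} show an exponential gap between deterministic and randomized algorithms, already for two operators.

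An interior point can also be computed, at an additive cost in the dimension.

\begin{corollary}\label{cor:dim}
Let Assumptions~\ref{as:mon} and \ref{as:weak} hold, and let $x^0\in\cX$. Without any knowledge of $C$, whose interior may be empty, a randomized algorithm reaches $\Exp{\sqn{\hat x-x^\star}}\leq\epsilon$ with
\begin{equation*}
2d+\cO\left(\Big(n+\frac{\sqrt n\,\delta}{\mu}\Big)\log\Big(2+\frac{\sqn{x^0-x^\star}}{\epsilon}\Big)\right)
\end{equation*}
full calls.
\end{corollary}

By Theorem~\ref{th:main}, the term $2d$ cannot be replaced by a multiple of $d^\beta$ with $\beta<1/4$. We do not know the exact exponent. We also leave open whether Theorem~\ref{th:smooth} extends to algorithms that are at the same time randomized, discontinuous and exact.

\newpage
\appendix

\noindent{\huge\textbf{Appendix}}

\section{Proof of Theorem~\ref{th:saga}}

Let $e_j^k\eqdef a_j^k-a_j^\star$ and $V^k\eqdef\sqn{x^k-x^\star}+\gamma^2\sum_j\|e_j^k\|^2$. If the index $i$ is drawn at iteration $k$, then $a_i^{k+1}\in A_i(x^{k+1})$ and
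\begin{equation*}
x^{k+1}-x^\star+\gamma e_i^{k+1}=x^k-x^\star+\gamma\Big(e_i^k-\frac1n\sum_je_j^k\Big).
\end{equation*}
By strong monotonicity, the squared norm of the left-hand side is at least $(1+2\gamma\mu)\sqn{x^{k+1}-x^\star}+\gamma^2\|e_i^{k+1}\|^2$. Averaged over $i$, the squared norm of the right-hand side is at most $\sqn{x^k-x^\star}+\frac{\gamma^2}{n}\sum_j\|e_j^k\|^2$. Only the entry $i$ of the table changes, so
\begin{equation*}
\Exp{V^{k+1}}+2\gamma\mu\,\Exp{\sqn{x^{k+1}-x^\star}}\leq\Exp{V^k}.
\end{equation*}
Summing over $k$ and using the convexity of the squared norm gives \eqref{eq:saga}.

Now let $R_s\eqdef2^{-s}R$. Run number $s\geq0$ starts from the previous output, or from $x^0$ if $s=0$, with a zero table, $\gamma=R_s/(\sqrt n\,\sigma)$ and $N=\lceil4\sqrt n\,\sigma/(\mu R_s)\rceil$. By \eqref{eq:saga}, it turns a mean squared error of at most $R_s^2$ into one of at most $R_s^2/4$. We stop after $S=\lceil\log_2(R/\sqrt\epsilon)\rceil$ runs. Since $\sum_{s<S}1/R_s\leq2/\sqrt\epsilon$, the bound on the number of calls follows.

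\section{Proof of Theorem~\ref{th:main}}

\subsection{The Constants}\label{app:shifts}

Let $q\eqdef\lfloor n/2\rfloor$, let $m\geq1$ be an integer, $M\eqdef mq$, and $\alpha>0$. For $s=0,\ldots,m$, choose an \emph{owner} $o_s\in\{1,\ldots,n\}$ with the same parity as $s$. Define $\Delta_i:\{0,\ldots,M\}\to[0,\infty)$ by
\begin{equation*}
\Delta_i(sq)\eqdef\begin{cases}n\alpha(M-sq)&\text{if }o_s=i,\\0&\text{otherwise,}\end{cases}
\end{equation*}
and by linear interpolation between consecutive multiples of $q$. Note that $\Delta_i(sq)=0$ whenever $s-i$ is odd. Set
\begin{equation*}
\beta_{i,j}\eqdef\Delta_i(j-1)-\Delta_i(j),\qquad j=1,\ldots,M.
\end{equation*}
We have $\sum_i\Delta_i(j)=n\alpha(M-j)$. For each $j$, at most two of the $\beta_{i,j}$ are nonzero, and $|\beta_{i,j}|\leq n\alpha m$. Hence
\begin{equation}\label{eq:beta}
\frac1n\sum_{i=1}^n\beta_{i,j}=\alpha\quad\text{for every }j,\qquad\frac1n\sum_{i=1}^n\sum_{j=1}^M\beta_{i,j}^2\leq2nm^2M\alpha^2.
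\end{equation}

\subsection{The Cone}

Let $D\geq1$ be an integer and $d\eqdef M(D+1)$. We write a point of $\R^d$ as $M$ blocks $(x_j,y_j)\in\R\times\R^D$, with the convention $x_{M+1}=0$. Let $\beta_i\in\R^d$ have the blocks $(\beta_{i,j},0)$. Set
\begin{equation*}
\omega\eqdef\tfrac12M^{-3/2},\qquad\theta\eqdef\omega/10,\qquad w_j\eqdef(M+1-j)\,\omega\in[\omega,\tfrac12],
\end{equation*}
and define the closed convex cone
\begin{equation*}
\cK\eqdef\big\{(x_j,y_j)_{j=1}^M\;:\;\|y_j\|\leq w_j(x_j-x_{j+1})\ \text{for every }j\big\}.
\end{equation*}
It has nonempty interior. Let $\cK_\ell$ be the set of points of $\cK$ whose blocks of index $j>\ell$ vanish. The projection $P_{\cK_\ell}$ depends only on the first $\ell$ blocks of its argument.

We say that $z=(\zeta_j,\eta_j)_{j=1}^M$ is \emph{flat beyond $k$} if there is $\rho\geq0$ such that
\begin{equation*}
|\zeta_j|\leq\theta\rho\quad\text{and}\quad(1-\theta)\rho\leq\|\eta_j\|\leq(1+\theta)\rho\qquad\text{for every }j>k.
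\end{equation*}
This property is invariant under scaling and does not restrict the first $k$ blocks.

\begin{lemma}\label{lem:cone}
Let $z$ be flat beyond $k$. Suppose that $k\leq\ell'<\ell\leq M$ and $\Delta_i(\ell')=\Delta_i(\ell)=0$. Then $P_{\cK}(z+t\beta_i)=P_{\cK_\ell}(z+t\beta_i)$ for every $t\geq0$.
\end{lemma}

\begin{proof}
Let $p=(x_j,y_j)_j\eqdef P_{\cK_\ell}(z+t\beta_i)$. Let $(u_j,v_j)_j\eqdef z+t\beta_i-p$ be the residual, and $S_j\eqdef u_1+\cdots+u_j$, with $S_0=0$. By summation by parts, the inner product of the residual with a point $(x'_j,y'_j)_j$ is
\begin{equation}\label{eq:abel}
\sum_{j=1}^M\Big(S_j(x'_j-x'_{j+1})+\abr{v_j,y'_j}\Big).
\end{equation}
The residual is orthogonal to $p$ and belongs to the polar cone of $\cK_\ell$. By \eqref{eq:abel}, the latter property means that
\begin{equation}\label{eq:polar}
S_j+w_j\|v_j\|\leq0
\end{equation}
for every $j\leq\ell$. If \eqref{eq:polar} also holds for $j>\ell$, then the residual belongs to the polar cone of $\cK$, and the lemma follows.

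We first show that $x_\ell\leq2w_\ell\rho$. We may assume that $x_\ell>0$. At the point $p$, the terms of \eqref{eq:abel} are nonpositive and their sum is zero, so each of them vanishes. Since $v_\ell=\eta_\ell-y_\ell$,
\begin{equation*}
-S_\ell x_\ell=\abr{v_\ell,y_\ell}\leq\|\eta_\ell\|\,\|y_\ell\|\leq(1+\theta)\rho\,w_\ell x_\ell.
\end{equation*}
On the other hand, the $\beta_{i,j}$ with $\ell'<j\leq\ell$ sum to zero, $S_{\ell'}\leq0$, and $x_j\geq x_\ell$ for $j\leq\ell$. Therefore
\begin{equation*}
S_\ell=S_{\ell'}+\sum_{\ell'<j\leq\ell}(\zeta_j-x_j)\leq(\ell-\ell')(\theta\rho-x_\ell).
\end{equation*}
These two inequalities give $x_\ell\leq\theta\rho+(1+\theta)w_\ell\rho\leq2w_\ell\rho$.

It follows that $\|v_\ell\|\geq\|\eta_\ell\|-w_\ell x_\ell\geq(1-\theta-2w_\ell^2)\rho$. By \eqref{eq:polar}, $S_\ell\leq-w_\ell(1-\theta-2w_\ell^2)\rho$. For $j>\ell$, we obtain
\begin{align*}
S_j+w_j\|v_j\|&=S_\ell+\sum_{\ell<l\leq j}\zeta_l-t\Delta_i(j)+w_j\|\eta_j\|\\
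&\leq\rho\Big(w_j-w_\ell+(j-\ell)\theta+\theta(w_\ell+w_j)+2w_\ell^3\Big)\\
&\leq\rho\Big(-(j-\ell)(\omega-\theta)+\theta+\frac\omega2\Big)\leq0,
\end{align*}
where we used $2w_\ell^3\leq2(M\omega)^3=\omega/2$.
\end{proof}

\subsection{The Random Instance}

We choose
\begin{equation*}
Q\eqdef\lceil20T/q\rceil,\qquad m\eqdef10Q,\qquad D\eqdef\lceil8\theta^{-2}\ln(32MT)\rceil,\qquad M\alpha^2=\frac{\sigma^2}{2nm^2\mu^2}.
\end{equation*}
Since $T\geq2q$ and $q\geq n/3$, we have $m\leq205T/q\leq615T/n$. In particular, $M\leq205T$ and $d=\cO(T^4\log T)$.

The owners are drawn independently, each uniformly among the indices of the required parity. There are at least $q$ such indices. Independently, $U$ is a uniformly random orthogonal $d\times d$ matrix, whose columns we group into $M$ blocks. We set $C\eqdef U\cK$ and $b_i\eqdef U\beta_i$ in \eqref{eq:inst}.

By \eqref{eq:beta}, every block of the mean $\bar\beta$ of the $\beta_i$ equals $(\alpha,0)$, so $\bar\beta\in\cK$. Hence $x^\star=U\bar\beta$ and $\sqn{x^\star}=M\alpha^2$. The vectors $\mu(x^\star-b_i)$ form a dual solution, and \eqref{eq:beta} gives $\sigma_\star\leq\sigma$. Since $\cK$ is a cone,
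\begin{equation}\label{eq:res}
J_{\gamma A_i}(z)=\frac{1}{1+\gamma\mu}\,UP_{\cK}\big(U^\top z+\gamma\mu\beta_i\big).
\end{equation}

\subsection{A Truncated Oracle}

We run the algorithm against an oracle that replaces $\cK$ by $\cK_\ell$ in \eqref{eq:res}, where $\ell$ depends on the call. This oracle maintains a \emph{level} $k$ and divides the calls into phases $p=0,1,\ldots$. Phase $p$ begins with $k=5pq$. Consider the $u$-th call of this phase, and let $i$ be its index.
\begin{itemize}
\item If $u<q$ and $i\notin\{o_{5p},o_{5p+1}\}$, we take $(\ell',\ell)=(k,k+1)$. The level becomes $k+1$.
\item Otherwise, we take $(\ell',\ell)=(sq,(s+2)q)$, where $s\in\{5p+1,5p+2\}$ is such that $s-i$ is odd. The phase ends, and the level becomes $5(p+1)q$.
\end{itemize}
In both cases, $k\leq\ell'<\ell$ and $\Delta_i(\ell')=\Delta_i(\ell)=0$, and the new level is at least $\ell$. We abort the run if $Q$ phases have ended. The level thus never exceeds $5Qq=M/2$.

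\paragraph{The two oracles agree with probability at least $7/8$.}
Fix the seed and the owners. A truncated answer depends only on the first $\ell$ blocks of $U$, and the new level is determined before the answer is given. By induction, the history at level $k$ is determined by the first $k$ blocks of $U$. Given these blocks, the remaining columns form a uniformly random orthonormal basis of their orthogonal complement.

For the next query point $z$, the part of $U^\top z$ beyond block $k$ is therefore distributed as a nonnegative random multiple of a standard Gaussian vector. We use the standard bounds
\begin{equation*}
\mathrm{Prob}\big(|\mathcal N(0,1)|>\theta\sqrt D\big)\leq2e^{-\theta^2D/2},\qquad\mathrm{Prob}\big(|\chi^2_D-D|>\theta D\big)\leq2e^{-\theta^2D/8}.
\end{equation*}
They show that the Gaussian vector is flat, with $\rho=\sqrt D$, except with probability at most $4Me^{-\theta^2D/8}\leq1/(8T)$. So, with probability at least $7/8$, the vector $U^\top z$ is flat beyond the current level at every call. On this event, Lemma~\ref{lem:cone} shows that each truncated answer equals the true one, for all $\gamma$ simultaneously.

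\paragraph{The run is aborted with probability at most $1/4$.}
Call a phase \emph{short} if it ends at its $u$-th call for some $u\leq q/2$. Fix the seed, $U$, and the owners $o_s$ with $s<5p$. They determine the run before phase $p$, because that part of the run only uses values $\ell\leq(5p-1)q$.

They also determine the answers of phase $p$ before its last call. Indeed, if $i\notin\{o_{5p},o_{5p+1}\}$, the values of $\Delta_i$ on $\{0,\ldots,(5p+1)q\}$ depend only on the earlier owners. So, until the phase ends, the algorithm follows a sequence of indices that does not depend on $(o_{5p},o_{5p+1})$. A given index has the parity of just one of these two owners, and equals it with probability at most $1/q$. Hence a phase that begins is short with conditional probability at most $1/2$.

Every phase that is not short, except possibly the last one, contains more than $q/2$ calls. So at most $2T/q+1$ phases are not short, and the expected number of phases that begin is at most $4T/q+2\leq5T/q\leq Q/4$. The claim follows from Markov's inequality.

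\paragraph{Conclusion.}
Suppose that the truncated run is not aborted, and let $k\leq M/2$ be its final level. Let $x^\perp$ be the component of $x^\star$ along the blocks of $U$ of index $j>k$, so that $\|x^\perp\|^2\geq M\alpha^2/2$. Given the seed, the owners and the first $k$ blocks, the vector $e\eqdef\hat x-(x^\star-x^\perp)$ is fixed and the law of $x^\perp$ is symmetric. With conditional probability at least $1/2$, we thus have $\abr{e,x^\perp}\leq0$, and then $\sqn{\hat x-x^\star}\geq\|x^\perp\|^2$.

Consequently, the true run satisfies $\sqn{\hat x-x^\star}\geq M\alpha^2/2$ with probability at least $\frac34\cdot\frac12-\frac18=\frac14$. This probability is over the seed and the instance. So there is a fixed instance for which
\begin{equation}\label{eq:slack}
\Exp{\sqn{\hat x-x^\star}}\geq\frac{M\alpha^2}{8}\geq\frac{n\sigma^2}{16\cdot615^2\,\mu^2T^2}>10^{-7}\,\frac{n\sigma^2}{\mu^2T^2}.
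\end{equation}

\section{Proof of Theorem~\ref{th:smooth}}

\subsection{Part (i)}

Take an instance \eqref{eq:inst} on which the algorithm, given exact answers, satisfies \eqref{eq:slack}. For $L>0$, let
\begin{equation*}
A_i^L(x)\eqdef\mu(x-b_i)+L\big(x-P_C(x)\big).
\end{equation*}
These operators are gradients of $(\mu+L)$-smooth, $\mu$-strongly convex functions, and they differ by constants. They have the same solution $x^\star$, with the dual solution $\mu(x^\star-b_i)$. With $v\eqdef(z+\gamma\mu b_i)/(1+\gamma\mu)$, we have $J_{\gamma A_i}(z)=P_C(v)$ and
\begin{equation*}
J_{\gamma A_i^L}(z)=P_C(v)+\frac{1+\gamma\mu}{1+\gamma\mu+\gamma L}\big(v-P_C(v)\big).
\end{equation*}
Since $0\in C$, the two resolvents are at distance at most $\|z+\gamma\mu b_i\|/(\gamma L)$.

Let $\hat x_L$ be the output for the operators $A_i^L$, and fix the seed. If the algorithm is continuous, induction on the calls gives $\hat x_L\to\hat x$ as $L\to\infty$. If it is inexact, let the oracle return $P_C(v)$ when this point is within the tolerance, and the exact resolvent otherwise. Then $\hat x_L=\hat x$ for all large $L$. In both cases, Fatou's lemma and the strict inequality in \eqref{eq:slack} give \eqref{eq:lower} for some finite $L$.

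\subsection{Part (ii)}

We need an extension property. Let $0<\nu'<\nu$. A $\nu$-strongly monotone single-valued map $x\mapsto a$ on a finite subset of a Euclidean space extends to a Lipschitz-continuous $\nu'$-strongly monotone map on the whole space. Indeed, for small $\tau>0$, the map $x\mapsto x-\tau(a-\nu'x)$ is nonexpansive on the finite set. It has a nonexpansive extension $F$ to the whole space \citep{kir34}, and $\nu'I+(I-F)/\tau$ is as required.

Multiplying the operators by a constant only rescales $\mu$, $\sigma$ and the stepsizes, so we assume that $\mu=1/2$. We use Section~\ref{app:shifts} with $n=2$, $q=1$ and $M=m=4T$. Then $\Delta_i(j)=0$ whenever $j-i$ is odd, and $\beta_{1,j}\neq\beta_{2,j}$ for every $j$. Orthonormal vectors $e_1,\ldots,e_m$ will be chosen during the run, as in \citet{nem83}. Set
\begin{equation*}
x^\star\eqdef\alpha\sum_je_j,\qquad b_i\eqdef\sum_j\beta_{i,j}e_j,\qquad A_i\eqdef B+x^\star-b_i,
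\end{equation*}
where the map $B$, with $B(x^\star)=0$, is to be constructed. Answering $x$ to the call $(i,z,\gamma)$ amounts to prescribing $B(x)=a$, where $a\eqdef(z-x)/\gamma+b_i-x^\star$. We record this pair $(x,a)$.

We maintain a subspace $W$, spanned by the past query points and by the vectors $e_1,\ldots,e_k$ chosen so far. It contains all past answers, and the later $e_j$ will be orthogonal to it. None of the inner products below depends on how they are chosen. Let $\Pi$ be the projection onto $W$ and $x^\perp\eqdef x^\star-\Pi x^\star$. Since $\abr{b_i,x^\perp}=\alpha\Delta_i(k)$, every pair recorded with index $i$ satisfies
\begin{equation}\label{eq:id}
\abr{a,x-x^\star}=\abr{\Pi a,x-\Pi x^\star}+\|x^\perp\|^2-\alpha\Delta_i(k).
\end{equation}
Our invariant is that, for some $\nu\in(\frac12,1]$, the recorded pairs define a single-valued $\nu$-strongly monotone map and satisfy
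\begin{equation}\label{eq:inv}
\abr{a,x-x^\star}\geq\nu\sqn{x-\Pi x^\star}+\|x^\perp\|^2.
\end{equation}
It holds initially, with $W=\{0\}$ and $\nu=1$.

Consider a new call $(i,z,\gamma)$. Let $\ell\in\{k+1,k+2\}$ be such that $\Delta_i(\ell)=0$. Add $z$ to $W$, choose $e_{k+1},\ldots,e_\ell$ orthogonal to the resulting space, add them as well, and replace $k$ by $\ell$. Inequality \eqref{eq:inv} remains true because $\nu\leq1$.

By \eqref{eq:id} and \eqref{eq:inv}, the pairs $(x,\Pi a)$, together with $(\Pi x^\star,0)$, define a $\nu$-strongly monotone map in $W$. It is single-valued, since $\Pi x^\star$ has a nonzero component along $e_\ell$ and the past answers do not. Extend it to a Lipschitz-continuous $\nu'$-strongly monotone map $B':W\to W$, with $\frac12<\nu'<\nu$. We answer with the unique $x^+\in W$ such that
\begin{equation*}
x^++\gamma\big(B'(x^+)+\Pi(x^\star-b_i)\big)=z.
\end{equation*}
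The new pair $(x^+,a^+)$ satisfies $\Pi a^+=B'(x^+)$. All answers lie in $W$, so the recorded pairs are $\nu'$-strongly monotone. Since $\Delta_i(\ell)=0$, identity \eqref{eq:id} gives \eqref{eq:inv} for the new pair, with $\nu'$ in place of $\nu$.

It remains to check single-valuedness. Suppose that $x^+=x$ for a pair $(x,a)$ recorded with index $i'$. Then $\Pi a^+=\Pi a$. Comparing the components along $e_\ell$ gives $\beta_{i,\ell}=\beta_{i',\ell}$, so $i=i'$. The components of $a^+$ and $a$ orthogonal to $W$ then agree too, and $a^+=a$. The invariant is preserved.

After $T$ calls, $k\leq2T=m/2$. Choose the remaining $e_j$ orthogonal to $W$ and to $\hat x$, which is possible since $d\geq m+T+1$. By the invariant, the recorded pairs and $(x^\star,0)$ extend to a Lipschitz-continuous $\frac12$-strongly monotone map $B$. The resulting operators reproduce all answers. By \eqref{eq:beta}, $\sigma_\star^2\leq4m^2\sqn{x^\star}=256\mu^2T^2\sqn{x^\star}$. We choose $\alpha$ so that this bound equals $\sigma^2$. Then $\sqn{\hat x-x^\star}\geq\frac12\sqn{x^\star}=\sigma^2/(512\mu^2T^2)$.

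\section{Proof of Theorem~\ref{th:det}}

We use Section~\ref{app:shifts} with $n=2$, $q=1$ and $M=m=2T$. For orthonormal vectors $e_1,\ldots,e_m$, write $x_j\eqdef\abr{x,e_j}$ and $x_{m+1}\eqdef0$. Set
\begin{equation*}
b_i\eqdef\sum_{j=1}^m\beta_{i,j}e_j,\qquad g(x)\eqdef\mu\sum_{j=1}^mc_j\max(x_{j+1}-x_j,0),\qquad c_j\eqdef2\alpha mj.
\end{equation*}
The mean $\alpha\sum_je_j$ of $b_1$ and $b_2$ minimizes $g$, so it equals $x^\star$. By \eqref{eq:beta}, $\sigma_\star^2\leq16\mu^2T^2\sqn{x^\star}$. We choose $\alpha$ so that this bound equals $\sigma^2$.

Let $t\eqdef\gamma\mu$. On the orthogonal complement of the $e_j$, the resolvent is the multiplication by $1/(1+t)$. The other coordinates of $x=J_{\gamma A_i}(z)$ are characterized by the existence of multipliers $\lambda_j\in[0,tc_j]$, with $\lambda_0=0$, such that
\begin{equation}\label{eq:kkt}
z_j+t\beta_{i,j}-(1+t)x_j=\lambda_{j-1}-\lambda_j,\qquad\lambda_j=\begin{cases}0&\text{if }x_{j+1}<x_j,\\tc_j&\text{if }x_{j+1}>x_j,\end{cases}
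\end{equation}
for $j=1,\ldots,m$.

Suppose that $k<m$ and $z_j=0$ for $j>k$. Let $\ell\in\{k,k+1\}$ be such that $\Delta_i(\ell)=0$. Solve the minimization problem that defines the resolvent, under the constraint $x_j=0$ for $j>\ell$. This gives multipliers that satisfy \eqref{eq:kkt} for $j\leq\ell$. For $j>\ell$, set $\lambda_j\eqdef\lambda_\ell+t\Delta_i(j)$. Since $0\leq\Delta_i(j)\leq2\alpha m$, we have $\lambda_j\in[0,tc_j]$, and \eqref{eq:kkt} holds for every $j$. Thus, for every $\gamma$, the answer has $x_j=0$ for $j>k+1$ and does not depend on $e_{k+2},\ldots,e_m$.

For a span algorithm, it follows by induction that $\hat x$ lies in the span of $e_1,\ldots,e_T$. For a deterministic algorithm, we choose $e_k$ at the $k$-th call, orthogonal to $e_1,\ldots,e_{k-1}$ and to the first $k$ query points. After the run, we choose $e_{T+1},\ldots,e_m$ orthogonal to all these vectors and to $\hat x$. This is possible since $d\geq m+T+1$, and the answers are those of the final instance by the previous paragraph. In both cases, $\sqn{\hat x-x^\star}\geq\frac12\sqn{x^\star}=\sigma^2/(32\mu^2T^2)$.

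\section{Proof of Theorem~\ref{th:pos}}

For Option II, we need to control the error at a random point without any modulus of continuity.

\begin{lemma}\label{lem:yosida}
Let $B$ be maximally monotone. Let $\cB$ be a closed ball of radius $r$ in the interior of its domain, on which the values of $B$ have norm at most $G$. If $z$ is uniform in $\cB$ and $g\eqdef(z-J_{\gamma B}(z))/\gamma$, then
\begin{equation*}
\Exp{\sqn{g-B(z)}}\leq d\gamma G^3/r.
\end{equation*}
\end{lemma}

\begin{proof}
Write $J\eqdef J_{\gamma B}$. Almost surely, $B(z)$ is a single vector. Since $g\in B(J(z))$, monotonicity gives $\abr{B(z)-g,g}\geq0$, so that
\begin{equation}\label{eq:pyth}
\sqn{g-B(z)}\leq\sqn{B(z)}-\sqn{g}.
\end{equation}
This proves the lemma if $\gamma G\geq r$. Otherwise, let $\cB'$ be the ball with the same center and radius $r-\gamma G$. Every $x\in\cB'$ equals $J(x+\gamma a)$ for $a\in B(x)$, and $x+\gamma a\in\cB$. So every Borel set $S\subset\cB'$ is the image under $J$ of $J^{-1}(S)\cap\cB$. A nonexpansive map does not increase volume, hence $\mathrm{Prob}(J(z)\in S)\geq\mathrm{Prob}(z\in S)$.

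Let $\varphi(x)$ be the least squared norm of an element of $B(x)$ if $x\in\cB'$, and $0$ otherwise. Then
\begin{equation*}
\Exp{\sqn{g}}\geq\Exp{\varphi(J(z))}\geq\Exp{\varphi(z)}\geq\Exp{\sqn{B(z)}}-G^2\,\mathrm{Prob}(z\notin\cB').
\end{equation*}
The last probability is $1-(1-\gamma G/r)^d\leq d\gamma G/r$. We conclude with \eqref{eq:pyth}.
\end{proof}

We now prove the theorem. The point $w^s$ is an average of points of $C$, so it lies in the closure of $C$. Since $0<\lambda_s\leq1$, the ball $\cB_s$ lies in the interior of $C$. Moreover, $\|z-w^s\|\leq\rho_s$.

Almost surely, every $A_i(z)$ consists of a single vector $a_i$. These vectors then satisfy \eqref{eq:sim} at $z$, for some dual solution. Let $E\eqdef\frac1n\sum_i\sqn{g_i-a_i}$. In Option I, $E=0$. In Option II, Lemma~\ref{lem:yosida} and the choice of $\gamma_s$ give $\Exp{E}\leq\delta^2\rho_s^2$. Subtracting the mean does not increase a mean squared norm, so
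\begin{equation*}
\frac1n\sum_{i=1}^n\Big\|g_i-\frac1n\sum_{j=1}^ng_j-a_i^\star\Big\|^2\leq2\delta^2\sqn{z-x^\star}+2E.
\end{equation*}
We apply \eqref{eq:saga} conditionally on the past and on $z$, with this dual solution. Since $n\gamma^2=1/\delta^2$ and $2\gamma\mu N\geq24$,
\begin{equation*}
\Exp{\sqn{w^{s+1}-x^\star}}\leq\frac{3\,\Exp{\sqn{z-x^\star}}+2\rho_s^2}{24}\leq\frac14\,\Exp{\sqn{w^s-x^\star}}+\frac13\,2^{-s}r^2.
\end{equation*}
Inequality \eqref{eq:pos} follows by induction. It implies that $\sum_s\sqn{w^s-x^\star}$ has finite expectation, which gives almost sure convergence.

\section{Proof of Corollary~\ref{cor:dim}}

A full call gives the projection $P$ onto the closure of $C$. Let $p_0\eqdef P(x^0)$, so that $\|p_0-x^\star\|\leq\|x^0-x^\star\|$. After a translation, we assume that $p_0=0$. Let $\cX'$ be the linear span of $C$.

We build a linearly independent list of vectors, each of which is either in the closure of $C$ or orthogonal to $\cX'$. Take a unit vector $v$ orthogonal to the current list, and compute $P(v)$ and $P(-v)$. If both are zero, then $v$ is orthogonal to $\cX'$, and we add it to the list. Otherwise, some $p=P(\pm v)$ satisfies $\abr{\pm v,p}\geq\sqn{p}>0$, and we add $p$. After $2d$ calls, we know $\cX'$ and a simplex that spans it, has $0$ as a vertex and lies in the closure of $C$. If $\cX'=\{0\}$, then $x^\star=0$. Otherwise, the relative interior of this simplex contains a closed ball of $\cX'$ whose center has norm at most $\sqrt\epsilon$ and whose radius is at most $\sqrt\epsilon$.

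By maximality, each set $A_i(x)$ is invariant under the addition of vectors orthogonal to $\cX'$. So $A_i'(x)\eqdef A_i(x)\cap\cX'$ is the projection of $A_i(x)$ onto $\cX'$. On $\cX'$, the operator $A_i'$ has the same resolvents as $A_i$, and it is maximally monotone by Minty's theorem. Projecting \eqref{eq:sim} onto $\cX'$ shows that the $A'_i$ satisfy Assumptions~\ref{as:mon} and \ref{as:weak}, with the same $x^\star$, $\mu$ and $\delta$. A full call provides the least-norm element of $A_i(z)$, which belongs to $A_i'(z)$. We conclude by applying Theorem~\ref{th:pos} in $\cX'$, with Option I and with $\max(\delta,\mu)$ in place of $\delta$.

\end{document}
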